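# The Critical Data Density for the Stability of Learning-Based Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyapunov certificates for Gaussian process models require sufficiently dense training data, but the known density conditions are far from necessary. For a model accuracy $\varepsilon$, the condition of Lederer et al. (2021a) needs a fill distance of order $\varepsilon$, and for coupled outputs it can become unsatisfiable. We derive an explicit condition for the same systems that admits fill distances of order $\log\log(1/\varepsilon)/\log(1/\varepsilon)$, and we prove that it is sharp. On a ball of radius $R$, the critical fill distance $h^*$ satisfies $|R/h^*-n_\varepsilon|\le4$ for small $\varepsilon$, where $(4R^2/(en_\varepsilon))^{n_\varepsilon/2}=\varepsilon$. This holds in every dimension and for every output coupling, and no other estimator does better. We also determine the leading constant on all centrally symmetric convex domains, and the minimal number of samples up to a constant factor.

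## 1 Introduction

A controller based on a learned model can only be certified where the model is accurate. For Gaussian process (GP) models, this accuracy is expressed by the posterior variance, which depends on the training inputs through a large matrix inverse. Geometric conditions on the inputs are therefore needed to understand which data make a closed loop provably stable.

Lederer et al. (2020) introduced the $M$-fill distance for this purpose. The main theorem of Lederer et al. (2021a) turns it into a Lyapunov condition for systems with coupled outputs, and Lederer et al. (2021b, 2023) obtain vanishing tracking errors from related density measures. For squared exponential kernels, these conditions count samples in a ball around the test point, whose radius has to shrink in proportion to the desired accuracy.

Faster rates are known in other settings. Noise-free interpolation with fill distance $h$ has error $\exp(-c|\log h|/h)$ for some $c>0$ (Madych and Nelson, 1992; Wendland, 2005; Rieger and Zwicknagl, 2010). Karvonen and Suzuki (2022) prove upper and lower bounds in one dimension. Karvonen and Oates (2026) treat inputs containing tensor grids and exhibit multivariate configurations for which the variance does not vanish. For noisy data, Kim et al. (2026) bound the variance by powers of the fill distance, and rates that are optimal up to logarithms hold for greedy and random inputs (Vakili et al., 2021; Salgia et al., 2024). To our knowledge, the largest admissible fill distance has not been determined in several dimensions, even without noise.

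In this work, we determine it. We first show that no condition based on the fill distance at the test point alone can avoid the linear scaling. We then derive a condition on a neighborhood of the test point, with explicit constants that do not depend on the dimension, and prove matching lower bounds.

Our main tool is a quantitative plank theorem for entire functions. Its radial multiplier comes, apart from a Gaussian factor, from the polynomial plank theorem of Glazyrin et al. (2023), for which parallel hyperplanes are likewise extremal. The comparison with a cosine along lines follows the proof of Beurling's sampling theorem by Olevskii and Ulanovskii (2011). The zero counting goes back to Duffin and Schaeffer (1937) and was localized by Tao (2026).

Section 2 states the problem and Section 3 introduces the GP model. Section 4 contains the density condition and its converse. Section 5 addresses data selection, Section 6 evaluates the thresholds, and Section 7 concludes. All proofs are in the appendix.

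## 2 Problem Statement

Following Lederer et al. (2021a), we study the system
$$\dot x=g(z)=Af(z),\qquad z=(x,u)\in\mathbb X\times\mathbb U\subset\mathbb R^d,$$
where $\mathbb X\subset\mathbb R^{d_x}$ and $\mathbb U$ are compact. The function $f$ is unknown. The matrix $A=[a_1\ \cdots\ a_{d_f}]$ is known, has nonzero columns, and may have any rank.

**Assumption 1.** The data set $\mathbb D_N$ consists of fixed, possibly repeated inputs $z^{(k)}$ and targets $y^{(k)}=g(z^{(k)})+\epsilon^{(k)}$, $k=1,\dots,N$. The noise vectors are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and are independent of $f$.

**Assumption 2.** The components $f_i$ are independent GPs with known means $\hat f_i$ and kernels
$$s_i^2\exp\big(-\tfrac12(z-z')^T\Lambda_i^{-1}(z-z')\big),\qquad s_i>0,\quad\Lambda_i\succ0.$$

We scale $z$ and order the components such that $\Lambda_i\succeq I$ for all $i$ and $\lambda_{\min}(\Lambda_1)=1$. Thus, distances are measured in units of the shortest length scale. Closed Euclidean balls are denoted by $B(z,R)$.

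A control law $\pi(x,t)$ and a differentiable Lyapunov function $V(x,t)$ are given, and both may depend on the data. We ask how dense the inputs must be to keep the effect of the model error on $\dot V$ below a prescribed bound $\xi(x,t)$.

## 3 Gaussian Process Regression

### 3.1 Directional Posterior Variances

Let $\mu$ be the posterior mean of $f$ and $\sigma_i^2$ the posterior variance of $f_i$. The model error $\Delta=A(f-\mu)$ is a centered GP that is independent of the targets. For $c\in\mathbb R^{d_x}$, define
$$\sigma_c^2(z)=\operatorname{Var}(c^T\Delta(z)),\qquad s_c^2=\sum_is_i^2(c^Ta_i)^2,\qquad\nu_c^2=c^T\Sigma c.$$
These are the posterior, prior and noise variances in direction $c$. Since $\sigma_c\le\sum_i|c^Ta_i|\sigma_i$, nothing is lost relative to a componentwise analysis. Moreover, $\sigma_c$ can be small even if $g$ does not determine the individual $f_i$.

### 3.2 Uniform Error Bounds

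The covering argument of Lederer et al. (2019) applies to all directions simultaneously.

**Lemma 1.** Let $\delta\in(0,1)$, let $J$ be the cardinality of a $\tau$-net of $\mathbb X\times\mathbb U$, and let $L<\infty$ be the expected Lipschitz constant of $A(f-\hat f)$ on this set. Define
$$\sqrt\beta=\sqrt{d_x}+\sqrt{2\log(2J/\delta)},\qquad\gamma=L\tau\big(2/\delta+\sqrt{\pi\beta/2}\big).$$
With probability at least $1-\delta$, we have $|c^T\Delta(z)|\le\sqrt\beta\,\sigma_c(z)+\gamma\|c\|$ for all $z\in\mathbb X\times\mathbb U$ and all $c$.

Neither constant depends on the data, and $\gamma\to0$ as $\tau\to0$ for minimal nets.

## 4 Control-Based Information Measures

With $\tilde z=(x,\pi(x,t))$ and $c=\nabla_xV(x,t)$, the Lyapunov derivative is
$$\dot V=\dot V_{\rm nom}+c^T\Delta(\tilde z),\qquad\dot V_{\rm nom}=c^TA\mu(\tilde z)+\partial_tV.\tag{1}$$
By Lemma 1, it suffices to bound the posterior standard deviation.

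**Definition 2** (Lederer et al., 2020, 2021a). The $M$-fill distance $\phi_M(z)$ is the smallest radius of a closed ball around $z$ containing at least $M$ training inputs. We write $\phi_{M,i}(z)$ when the norm $\|\Lambda_i^{-1/2}\cdot\|$ is used.

The main theorem of Lederer et al. (2021a) bounds the contribution of $f_i$ to (1) by $\xi_i$. It does so by ensuring $\sigma_i(\tilde z)\le\varepsilon:=\xi_i/(2\sqrt\beta|c^Ta_i|)<s_i$ through the condition
$$\phi_{M,i}^2(\tilde z)\le-\log(1-\varepsilon^2/s_i^2)+\log\kappa_i,\tag{2}$$
where
$$\kappa_i=\frac{s_i^2\|a_i\|^2}{\max_m\sum_j|a_{m,j}|\,\|a_j\|_1s_j^2+\lambda_{\max}(\Sigma)/M}.$$
The best condition of this form can be stated exactly.

**Proposition 3.** Condition (2) still implies $\sigma_i(\tilde z)\le\varepsilon$ if $\kappa_i$ is replaced by
$$\kappa_i^*=s_i^2\,a_i^T\Big(\sum_js_j^2a_ja_j^T+\Sigma/M\Big)^{-1}a_i\ \ge\ \kappa_i.$$
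The resulting condition is necessary when the data consist of $M$ copies of one input. It forces $\phi_{M,i}(\tilde z)=O(\varepsilon)$ and $M=\Omega(\varepsilon^{-2})$ as $\varepsilon\to0$.

A better rate must therefore exploit the fill distance at neighboring points. Our main theorem does this. We call a pair $(n,\ell)$ *admissible* if $n\ge2$ is an even integer, $\ell>0$ and $n\ell^2\le1/4$. For such a pair, we write
$$R=n\ell,\qquad\eta=(n\ell^2/e)^{n/2}.$$

**Theorem 4.** Given $\tilde z$, $c$ and $\varepsilon>0$, choose $M>\nu_c^2/\varepsilon^2$ and an admissible pair with $8e^{R^2}s_c\,\eta\le\varepsilon$. If
$$\phi_M(z)\le\bar\phi:=\frac{2\ell}{\pi}\arccos\Big(\frac{\nu_c}{\varepsilon\sqrt M}\Big)\qquad\text{for all }z\in B(\tilde z,R),\tag{3}$$
then $\sigma_c(\tilde z)\le\varepsilon$. Consequently, with probability at least $1-\delta$,
$$|\dot V(x,t)-\dot V_{\rm nom}(x,t)|\le\xi(x,t)$$
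holds at all $(x,t)$ for which these conditions are met with $\tilde z=(x,\pi(x,t))$, $c=\nabla_xV(x,t)$ and $\varepsilon=(\xi(x,t)-\gamma\|c\|)/\sqrt\beta>0$.

The parameters $n$, $\ell$ and $M$ may vary with $(x,t)$, and any $\xi<-\dot V_{\rm nom}$ certifies the decrease of $V$. The threshold $\bar\phi$ is positive for every $\varepsilon$ and every $A$. For fixed $R$, we can take $n\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and $M\ge4\nu_c^2/\varepsilon^2$ gives $\bar\phi\ge2R/(3n)$.

The theorem also yields componentwise bounds. If $A$ has full column rank, choose $c$ such that $A^Tc$ is the $i$-th unit vector. Then $\sigma_c=\sigma_i$ and $s_c=s_i$. Only $\Lambda_i$ enters the proof in this case, so $\phi_{M,i}$ and the corresponding balls may be used in (3).

**Remark 5.** If the kernels depend only on the state, all results apply with $z=x$, and (3) concerns the fill distance at neighboring states. Otherwise, (3) also involves points off the graph of $\pi$, which is unavoidable. Indeed, the graph of an affine feedback lies in a hyperplane with some unit normal $v$. Inputs on a parallel hyperplane at distance $h$ can make $\phi_M$ arbitrarily close to $h$ on the graph, for any $M$. Yet Lemma 11, centered at $\tilde z$ and applied to $1-v^T(z-\tilde z)/h$, gives $\sigma_c(\tilde z)\ge s_1|c^Ta_1|\,h/\sqrt{h^2+v^T\Lambda_1v}$.

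Theorem 4 follows from the first part of a two-sided variance bound.

**Theorem 6.** Let $(n,\ell)$ be admissible.

(a) Define
$$D=\min_{z\in B(\tilde z,R)}\ \sum_{k:\,\|z^{(k)}-z\|<\ell}\cos^2\Big(\frac{\pi\|z^{(k)}-z\|}{2\ell}\Big).$$
Every data set with $D>0$ satisfies
$$\sigma_c(\tilde z)\le\bar\sigma_c:=\max\big\{8e^{R^2}s_c\,\eta,\ \nu_c/\sqrt D\big\}.$$
Moreover, $\sigma_c(z)\le2^n\bar\sigma_c$ on $B(\tilde z,R)$, and $\sigma_c(z)\le(e\|z-\tilde z\|/R)^n\bar\sigma_c$ for $R\le\|z-\tilde z\|\le\sqrt n$.

(b) Let $\|v\|=1$, and let all inputs lie on the $n$ hyperplanes $v^T(z-\tilde z)=\pm\ell,\pm3\ell,\dots,\pm(n-1)\ell$. Then, regardless of their number,
$$\sigma_c(\tilde z)\ge\underline\sigma_c:=\frac{s_1|c^Ta_1|\,e^{-R^2/2}}{n^{1/4}(v^T\Lambda_1v)^{n/2}}\,\eta,\qquad\sigma_c(\tilde z+Rv)\ge2^{n-1}e^{-R^2/2}\underline\sigma_c.$$

We can choose $v$ with $v^T\Lambda_1v=1$. The inputs in (b) can have any $M$-fill distance bound above $\ell$ on $B(\tilde z,R)$, while (3) admits any bound below $\ell$ for large $M$. For fixed $R$ and $c$ with $c^Ta_1\neq0$, the accuracy in Theorem 4 is thus optimal up to a factor $O(n^{1/4})$.

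The obstruction affects the true system as well as the certificate. Given the data, (1) is Gaussian with mean $\dot V_{\rm nom}$ and standard deviation $\sigma_c(\tilde z)$. In case (b), $\dot V>0$ therefore has posterior probability greater than $0.15$ whenever $0<-\dot V_{\rm nom}\le\underline\sigma_c$.

We now turn to an operating region $\mathcal Z$, which is a convex body in the interior of $\mathbb X\times\mathbb U$. Fix $\delta\in(0,1/2]$. We call a set of training inputs in $\mathbb X\times\mathbb U$ *$\varepsilon$-accurate* if
$$P\big(\|\Delta(z)\|\le\varepsilon\ \ \forall z\in\mathcal Z\big)\ge1-\delta.\tag{4}$$
On this event, $|\dot V-\dot V_{\rm nom}|\le\varepsilon\|\nabla_xV\|$ holds on $\mathcal Z$ for all control laws and Lyapunov functions. For example, if $V=\|x-x_{\rm ref}\|^2$ and $\dot V_{\rm nom}\le-2KV$, then trajectories in $\mathcal Z$ have the ultimate bound $\varepsilon/K$.

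Shifting a centered Gaussian cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence, no estimator of $g$ achieves a larger probability in (4) than the posterior mean, and the lower bounds below hold for all estimators.

The *critical fill distance* $h^*(\varepsilon)$ is the supremum of all $h$ for which there is an $M$ such that every input set with $\phi_M\le h$ on $\mathcal Z$ is $\varepsilon$-accurate. Let $R$ be the inradius of $\mathcal Z$. For $\varepsilon<1$, let $n_\varepsilon$ be the positive solution of
$$\Big(\frac{4R^2}{e\,n_\varepsilon}\Big)^{n_\varepsilon/2}=\varepsilon,\qquad\text{so that}\quad n_\varepsilon\sim\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
All asymptotic statements refer to $\varepsilon\to0$ with the system, the prior, the domains and $\delta$ fixed.

**Theorem 7.** If $\mathcal Z$ is a ball, then for all sufficiently small $\varepsilon$,
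$$n_\varepsilon-3\le\frac{R}{h^*(\varepsilon)}\le n_\varepsilon+4.$$
If $\mathcal Z$ is any centrally symmetric convex body, then $R/h^*(\varepsilon)=n_\varepsilon(1+O(1/\log n_\varepsilon))$. In particular,
$$h^*(\varepsilon)\sim\frac{R\log\log(1/\varepsilon)}{2\log(1/\varepsilon)}.$$
In both cases, the upper bound on $R/h^*$ is achieved with $M=\varepsilon^{-2-o(1)}$.

For a ball, the dimension, the coupling and the noise only influence how small $\varepsilon$ must be. Theorem 6 also identifies the constant in the classical interpolation bound. Letting the noise vanish shows that the worst-case posterior standard deviation on a centrally symmetric $\mathcal Z$, over all input sets in $\mathbb X\times\mathbb U$ with $\phi_1\le h$ on $\mathcal Z$, is $\exp(-(1+o(1))\frac R{2h}\log\frac1h)$ as $h\to0$.

Finally, Theorem 4 provides a replacement for the $\rho$-gap of Lederer et al. (2021a).

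**Definition 8.** With the parameters of Theorem 4, the regional $\rho$-gap is
$$\rho(x,t,\mathbb D_N)=\max\Big\{0,\ \max_{z\in B(\tilde z,n\ell)}\phi_M^2(z)-\bar\phi^2\Big\}.$$

The bound $\xi$ is certified wherever this gap vanishes.

## 5 Data Selection Strategies

The cost of GP predictions grows with $N$, so the model should retain few samples. By Proposition 3 and a packing argument, satisfying (2) throughout $\mathcal Z$ takes $\Omega(\varepsilon^{-d-2})$ samples, if it is possible at all. Condition (3) allows much smaller sets.

Fix $r_0>0$ such that $\mathcal Z'=\mathcal Z+B(0,r_0)\subset\mathbb X\times\mathbb U$, and proceed as follows.

1. Set $n=2\lceil n_\varepsilon\rceil$, $\ell=r_0/n$ and $M=\lceil C_0\varepsilon^{-2}\log n_\varepsilon\rceil$.
2. Choose an $\ell/4$-net of $\mathcal Z'$ with $O(n^d)$ points.
3. Keep the $M$ nearest training inputs of each net point.

**Theorem 9.** For a sufficiently large constant $C_0$ and all sufficiently small $\varepsilon$, this rule selects an $\varepsilon$-accurate subset from every data set with $\phi_M\le\ell/4$ on $\mathcal Z'$. Its size is optimal up to a constant factor: the smallest $\varepsilon$-accurate input set has cardinality
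$$\Theta\big(\varepsilon^{-2}n_\varepsilon^d\log n_\varepsilon\big)=\Theta\left(\frac{(\log(1/\varepsilon))^d}{\varepsilon^2(\log\log(1/\varepsilon))^{d-1}}\right).$$

## 6 Numerical Evaluation

We evaluate the closed-form thresholds for the matrix $A=\begin{bmatrix}1&0\\-1&1\end{bmatrix}$ used by Lederer et al. (2021a), with $s_i=1$ and $\Lambda_i=I$. Here $\kappa_1<2/3$ and $\kappa_2<1/3$, so no data set satisfies (2) if $\varepsilon^2\le1/3$. The table lists the admissible fill distances for $\sigma_i\le\varepsilon$. For Theorem 4, we use $M\ge4\nu_c^2/\varepsilon^2$, so that $2\ell/3$ is admissible.

| $\varepsilon$ | Condition (2) | Proposition 3 | Theorem 4 | $(n,\ell)$ | $R$ |
|---|---|---|---|---|---|
| $10^{-1}$ | none | $<0.101$ | $0.14$ | $(4,\,0.21)$ | $0.84$ |
| $10^{-2}$ | none | $<0.0101$ | $0.12$ | $(6,\,0.18)$ | $1.08$ |
| $10^{-3}$ | none | $<0.00101$ | $0.10$ | $(8,\,0.15)$ | $1.20$ |
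| $10^{-6}$ | none | $<1.01\cdot10^{-6}$ | $0.08$ | $(16,\,0.12)$ | $1.92$ |

These values hold in every input dimension. The gain appears already at moderate accuracies, in exchange for coverage within one or two length scales of the test point.

## 7 Conclusion

We derived a data density condition for Lyapunov certificates that can be met at every accuracy and for every output coupling. It determines the critical fill distance on centrally symmetric convex domains and leads to data sets of optimal order. The sharp constant for domains without central symmetry remains open.

## Appendix A. A Plank Theorem for Entire Functions

Fix an admissible pair and set $\omega=\pi/(2\ell)$, $t_j=(2j-1)\ell$ and
$$q(\zeta)=\prod_{j=1}^{n/2}\Big(1-\frac{\zeta^2}{t_j^2}\Big),\qquad T=\prod_{j=1}^{n/2}t_j^2,\qquad w(\zeta)=e^{\zeta^2/2}\,\frac{\cos\omega\zeta}{q(\zeta)}.$$
For even $n$, Stirling's formula gives $(n-1)!!=\vartheta\sqrt2(n/e)^{n/2}$ with $e^{-1/12}\le\vartheta\le1$. Since $T=\ell^n((n-1)!!)^2$ and $|q(R)|=(2n-1)!!/((n-1)!!)^2$, we obtain
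$$2e^{-1/6}(R/e)^n\le T\le2(R/e)^n,\qquad2^{n-1}\le|q(R)|\le2^n.\tag{5}$$

By the product formula for the cosine, $w(\zeta)=e^{\zeta^2/2}\prod_{j>n/2}(1-\zeta^2/t_j^2)$. Hence, $w$ is even, entire, and positive on $[0,R+\ell)$. On this interval,
$$\frac{d\log w}{d(\zeta^2)}\le\frac12-\sum_{j>n/2}t_j^{-2}\le\frac12-\frac1{2(n+1)\ell^2}<0.$$
Thus, $w$ decreases there from $w(0)=1$, and $w(R)\ge2^{-n}$ by (5).

**Lemma 10.** Let $p$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$, with $|p(z)|\le\exp(\|\operatorname{Im}z\|^2)$. Let $m=\max_{z\in B(0,R)}|p(z)|w(\|z\|)$ be attained at $z_*$. Set $m_0=8e^{R^2}\eta$ and $\bar m=\max\{m,m_0\}$. Then the following hold for real $z$.

(i) We have $|p(0)|\le\bar m$. Moreover, $|p(z)|\le2^n\bar m$ for $\|z\|\le R$, and $|p(z)|\le(e\|z\|/R)^n\bar m$ for $R\le\|z\|\le\sqrt n$.

(ii) If $m>m_0$, then $|p(z)|\ge m\cos(\omega\|z-z_*\|)$ for $\|z-z_*\|<\ell$.

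**Proof.** Set $r=\sqrt{R^2+n}$.

*Step 1: a bound on an annulus.* Let $0\le b\le R$, let $t\in\mathbb C$ satisfy $r\le|t|\le r+2\ell$, and let $\zeta^2=b^2+t^2$. We claim that
$$e^{(b^2+|t|^2)/2}\le\tfrac5{12}m_0|q(\zeta)|.\tag{6}$$
Write $|t|^2=R^2+n+y$. Admissibility gives $\ell^2r^2\le5/16$ and $\ell^2\le1/8$, so $0\le y\le4\ell r+4\ell^2<2.74$. Since $|b^2-t_j^2|\le R^2$ for $j\le n/2$, we have $|q(\zeta)|\ge(n+y)^{n/2}/T$. Bernoulli's inequality and (5) yield
$$\frac{e^{(b^2+|t|^2)/2}}{|q(\zeta)|}\le Te^{R^2}\Big(\frac en\Big)^{n/2}\frac{e^{y/2}}{1+y/2}\le2e^{R^2}\eta\cdot\frac53=\frac5{12}m_0.$$

For a line $z_0+tv$ with $z_0\perp v$, $\|v\|=1$ and $\|z_0\|=b$, define $F(t)=p(z_0+tv)e^{(b^2+t^2)/2}$. The growth assumption gives
$$|F(t)|\le e^{(b^2+|t|^2)/2}.\tag{7}$$

*Step 2: lines through the origin.* Take $z_0=0$ and a real $\lambda$ with $|\lambda|>\bar m$. By (6), (7) and Rouché's theorem, $\lambda q-F$ has exactly $n$ zeros in $|t|\le r$.

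At the $n+1$ points $-R,-R+2\ell,\dots,R$, we have $|\cos\omega t|=1$ and hence $|F|\le m|q|$. The sign of $q$ alternates at these points, so all $n$ zeros lie in $(-R,R)$. Therefore, $F/q$ does not take the value $\lambda$ for real $t$ with $R\le|t|\le r$. Since $\lambda$ and $v$ were arbitrary,
$$|p(z)|e^{\|z\|^2/2}\le\bar m\,|q(\|z\|)|\qquad\text{for }R\le\|z\|\le r.\tag{8}$$
In this range, $|q(\|z\|)|\le\|z\|^n/T\le(e\|z\|/R)^n$. Together with the properties of $w$, this proves (i).

If $r^2\le\|z\|^2\le R^2+(r+2\ell)^2$, then $\|z\|^2=b^2+t^2$ with real $b,t$ as in Step 1. Combining (6), (8) and the definition of $m$, we find
$$|p(z)w(\|z\|)|\le\bar m\qquad\text{for all real }z\text{ with }\|z\|^2\le R^2+(r+2\ell)^2.\tag{9}$$

*Step 3: lines through the maximizer.* Assume $m>m_0$ and, after a change of sign, $p(z_*)>0$. For any unit vector $v$, write $z_*=z_0+t_*v$ with $z_0\perp v$. Then $b=\|z_0\|\le R$ and $|t_*|\le R$. With $\zeta^2=b^2+t^2$, the function
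$$G(t)=p(z_0+tv)w(\zeta)=F(t)\frac{\cos\omega\zeta}{q(\zeta)}$$
is entire in $t$, because $w$ is even.

Choose $t_-\in[-r-2\ell,-r]$ and $t_+\in[r,r+2\ell]$ from the lattice $t_*+2\ell\mathbb Z$. By (9), $|G|\le m$ on $[t_-,t_+]$. Since $G(t_*)=m$, it follows that $G'(t_*)=0$.

Let $\Gamma$ be the circle with diameter $[t_-,t_+]$. It lies in the annulus of Step 1. We have
$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le|t|^2-\operatorname{Re}t^2=2(\operatorname{Im}t)^2,$$
so (6) and (7) give $|G(t)|\le\frac5{12}m_0e^{\omega|\operatorname{Im}t|}$ on $\Gamma$.

For $t\in\Gamma$, write $\omega(t-t_*)=X+iY$ and distinguish two cases.

- If $|Y|\ge1$, then $|\cos(X+iY)|\ge\sinh|Y|\ge\frac5{12}e^{|Y|}$.
- If $|Y|<1$, then $X$ is within $1/(2\pi)$ of a multiple of $\pi$, because the rescaled circle has radius at least $\omega r\ge2\pi$ and meets the real axis at such multiples. Thus, $|\cos(X+iY)|^2=\frac12(\cosh2Y+\cos2X)\ge\frac14e^{2|Y|}$.

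In both cases,
$$|G(t)|<m|\cos\omega(t-t_*)|\qquad\text{on }\Gamma.\tag{10}$$

*Step 4: counting zeros.* Define $H_\lambda(t)=\lambda\cos\omega(t-t_*)-G(t)$. For $\lambda>m$, (10) and Rouché's theorem show that $H_\lambda$ has exactly $(t_+-t_-)/(2\ell)$ zeros inside $\Gamma$. Its sign alternates on the lattice points in $[t_-,t_+]$. Hence, it has one simple zero between any two consecutive lattice points and no other zero inside $\Gamma$.

Suppose that $H_m(t')>0$ for some $t'\in(t_*,t_*+\ell)$. For every $\lambda>m$, we then have $H_\lambda(t')>0>H_\lambda(t_*+2\ell)$. The zero in $(t_*,t_*+2\ell)$ thus lies to the right of $t'$, and $H_\lambda$ has at most one zero in the disc $|t-t_*|<t'-t_*$. However, $H_m\not\equiv0$ has a zero of order at least two at $t_*$. Letting $\lambda\downarrow m$ contradicts Hurwitz's theorem.

Therefore, $G(t)\ge m\cos\omega(t-t_*)$ on $[t_*,t_*+\ell)$. At the corresponding points $z$, we have $\|z\|<R+\ell$ and hence $0<w(\|z\|)\le1$. As $v$ was arbitrary, (ii) follows. ∎

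## Appendix B. Error Bounds, Variance Bounds and Data Densities

**Proof of Lemma 1.** The prior error $A(f-\hat f)$ has smooth paths, so $L$ is finite by the integrability of Gaussian seminorms. This process is the sum of $\Delta$ and an independent centered process. Jensen's inequality gives $\mathbb E\operatorname{Lip}(\Delta)\le L$, so $\operatorname{Lip}(\Delta)\le2L/\delta$ with probability at least $1-\delta/2$. Moreover,
$$|\sigma_c(z)-\sigma_c(z')|\le\sqrt{\pi/2}\;\mathbb E|c^T(\Delta(z)-\Delta(z'))|\le\sqrt{\pi/2}\,L\|c\|\|z-z'\|.$$

At a net point $z'$, write $\Delta(z')=\operatorname{Cov}(\Delta(z'))^{1/2}W$ with a standard normal vector $W$. Gaussian concentration gives $\|W\|\le\sqrt\beta$ with probability at least $1-\delta/(2J)$. In that case, $|c^T\Delta(z')|\le\sqrt\beta\sigma_c(z')$ for all $c$. A union bound and passage to the nearest net point finish the proof. ∎

**Proof of Proposition 3.** Let $\bar y$ be the average of the $M$ targets whose inputs are closest to $\tilde z$ in the norm $\|\Lambda_i^{-1/2}\cdot\|$. Then
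$$\operatorname{Cov}(\bar y)\preceq Q:=\sum_js_j^2a_ja_j^T+\Sigma/M,$$
and $\operatorname{Cov}(\bar y,f_i(\tilde z))=\bar k\,a_i$ with $\bar k\ge s_i^2e^{-\phi_{M,i}^2(\tilde z)/2}$. Conditioning only on $\bar y$ yields
$$\sigma_i^2(\tilde z)\le s_i^2\big(1-\kappa_i^*e^{-\phi_{M,i}^2(\tilde z)}\big).$$
Equality holds for $M$ copies of one input, since $\bar y$ is then a sufficient statistic. This proves sufficiency and necessity.

Next, $a_i^TQ^{-1}a_i\ge\|a_i\|^2/\lambda_{\max}(Q)$, and Gershgorin's theorem gives $\kappa_i^*\ge\kappa_i$. Finally, $Q\succeq s_i^2a_ia_i^T+\Sigma/M$ implies
$$\kappa_i^*\le1-\big(1+Ms_i^2a_i^T\Sigma^{-1}a_i\big)^{-1},$$
which proves the last claim. ∎

**Proof of Theorem 6(a).** We may assume $\tilde z=0$. The centered part of $c^Tg$ is stationary with spectral measure $S=\sum_is_i^2(c^Ta_i)^2\mathcal N(0,\Lambda_i^{-1})$.

For a random variable $Y$ of unit variance, let $p(z)=\operatorname{Cov}(c^Tg(z),Y)$. The spectral representation gives $p(z)=\int e^{i\theta^Tz}\psi(\theta)\,dS(\theta)$ with $\|\psi\|_{L^2(S)}\le1$. Thus, $p$ is entire. The Cauchy–Schwarz inequality and $\Lambda_i^{-1}\preceq I$ give
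$$|p(z)|\le\Big(\int e^{-2\theta^T\operatorname{Im}z}\,dS(\theta)\Big)^{1/2}\le s_c\exp(\|\operatorname{Im}z\|^2).\tag{11}$$

Fix $z'$ with $\sigma_c(z')>0$ and take $Y=c^T\Delta(z')/\sigma_c(z')$. This variable is uncorrelated with all targets. Hence, $p(z')=\sigma_c(z')$ and $p(z^{(k)})=-\operatorname{Cov}(c^T\epsilon^{(k)},Y)$. The variables $c^T\epsilon^{(k)}/\nu_c$ are orthonormal, so Bessel's inequality gives
$$\sum_kp(z^{(k)})^2\le\nu_c^2.$$

Apply Lemma 10 to $p/s_c$. Either $m\le m_0$, or part (ii) gives $s_c^2m^2D\le\nu_c^2$. In both cases, $s_c\bar m\le\bar\sigma_c$. Part (i), evaluated at $z'$, proves the three bounds. ∎

**Proof of Theorem 4.** The case $c=0$ is trivial. Otherwise, $\bar\phi<\ell$, and (3) implies
$$D\ge M\cos^2\big(\pi\bar\phi/(2\ell)\big)=\nu_c^2/\varepsilon^2.$$
Theorem 6(a) gives $\sigma_c(\tilde z)\le\varepsilon$. The second claim follows from (1) on the event of Lemma 1, which covers all $z$ and $c$ simultaneously. ∎

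**Lemma 11.** For a polynomial $P(z)=\sum_\alpha p_\alpha(\Lambda_1^{-1/2}z)^\alpha$, define
$$\chi(z)=P(z)e^{-z^T\Lambda_1^{-1}z/2},\qquad\|\chi\|^2=s_1^{-2}\sum_\alpha p_\alpha^2\,\alpha!.$$
If $P\ne0$, then every finite linear combination $\mathcal L$ of point evaluations satisfies
$$\operatorname{Var}\big(\mathcal L(c^T\Delta)\big)\ge\frac{(c^Ta_1)^2(\mathcal L\chi)^2}{\|\chi\|^2+a_1^T\Sigma^{-1}a_1\sum_k\chi(z^{(k)})^2}.$$
For $P(z)=\sum_jq_j(v^Tz)^j$, the norm is $\|\chi\|^2=s_1^{-2}\sum_jq_j^2\,j!\,(v^T\Lambda_1v)^j$.

**Proof.** Expanding the kernel, we can write
$$f_1(z)-\hat f_1(z)=s_1e^{-z^T\Lambda_1^{-1}z/2}\sum_\alpha W_\alpha\frac{(\Lambda_1^{-1/2}z)^\alpha}{\sqrt{\alpha!}}$$
with independent standard normal $W_\alpha$. Define
$$Y=s_1^{-1}\sum_\alpha p_\alpha\sqrt{\alpha!}\,W_\alpha-\sum_k\chi(z^{(k)})\,a_1^T\Sigma^{-1}\epsilon^{(k)}.$$
Then $\operatorname{Cov}(g(z),Y)=a_1\chi(z)$ and $\operatorname{Cov}(y^{(k)},Y)=0$, so $\operatorname{Cov}(\Delta(z),Y)=a_1\chi(z)$. The variance of $Y$ is the stated denominator, and the Cauchy–Schwarz inequality gives the bound. The last formula follows from the multinomial theorem. ∎

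**Proof of Theorem 6(b).** Let $\tilde z=0$ and $P(z)=q(v^Tz)$, so that $\chi$ vanishes at all inputs. Since $\sum_{j\le n/2}t_j^2\le nR^2/6$, the coefficient of $\zeta^{n-2j}$ in $q$ has modulus at most $(nR^2/6)^j/(j!\,T)$. Using $(n-2j)!\le n!\,(e/n)^{2j}$ and $v^T\Lambda_1v\ge1$, we obtain
$$\|\chi\|^2\le\frac{n!\,(v^T\Lambda_1v)^n}{s_1^2T^2}\sum_{j\ge0}\frac{(eR^2/6)^{2j}}{(j!)^2}\le\frac{n!\,(v^T\Lambda_1v)^ne^{R^2}}{s_1^2T^2}.$$
By (5) and $n!\le e\sqrt n(n/e)^n$, we have $T/\sqrt{n!}\ge2e^{-2/3}n^{-1/4}\eta\ge n^{-1/4}\eta$. Both claims follow from Lemma 11, because $\chi(0)=1$ and $|\chi(Rv)|\ge2^{n-1}e^{-R^2/2}$. ∎

## Appendix C. Critical Fill Distance and Sample Size

Below, $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ are independent of $\varepsilon$ and of the data. We use three standard facts about a centered continuous GP $X$ (Ledoux and Talagrand, 1991). Let $\mathcal N(\varrho)$ denote its covering numbers in the metric $\operatorname{Var}(X_z-X_{z'})^{1/2}$.

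- Dudley's bound: $\mathbb E\sup X\lesssim\int_0^\infty\sqrt{\log\mathcal N(\varrho)}\,d\varrho$.
- Sudakov's bound: $\mathbb E\sup X\gtrsim\varrho\sqrt{\log\mathcal N(\varrho)}$ for every $\varrho>0$.
- The mean of $\sup|X|$ is at most a universal multiple of its median.

**Lemma 12.** Let $\varsigma>0$ be sufficiently small, and suppose that $\sigma_c\le\varsigma$ on $\mathcal Z$ for all unit vectors $c$. Then
$$\mathbb E\sup_{\mathcal Z}\|\Delta\|\lesssim\varsigma\sqrt{\log\log(1/\varsigma)}.$$

**Proof.** Fix a unit vector $c$ and a variable $Y$ of unit variance in the linear span of $\Delta$. The function
$$p(z)=\operatorname{Cov}(c^T\Delta(z),Y)=\operatorname{Cov}(c^Tg(z),Y)$$
satisfies (11), and $|p|\le\varsigma$ on $\mathcal Z$.

Let $P$ be its Taylor polynomial of degree $K=\lceil\log(1/\varsigma)\rceil$. Cauchy's estimates on a sufficiently large fixed complex ball give $|p-P|+\|\nabla(p-P)\|\lesssim e^{-K}\le\varsigma$ on $\mathcal Z$. Polynomials of degree $K$ on a fixed convex body satisfy $\sup\|\nabla P\|\lesssim K^2\sup|P|$ (Wilhelmsen, 1974). Hence, $\|\nabla p\|\lesssim K^2\varsigma$ on $\mathcal Z$. Maximizing over $Y$ yields
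$$\operatorname{Var}\big(c^T(\Delta(z)-\Delta(z'))\big)^{1/2}\le\min\{2\varsigma,\ CK^2\varsigma\|z-z'\|\}.$$
Dudley's bound gives $\mathbb E\sup_{\mathcal Z}|c^T\Delta|\lesssim\varsigma\sqrt{\log K}$. Summing over the coordinate directions proves the claim. ∎

**Proof of Theorem 7.** Center $\mathcal Z$ at the origin. By symmetry and convexity, $B(0,R)\subset\mathcal Z$. The supporting hyperplane at a point $Rv$ where this ball touches the boundary shows that $\mathcal Z\subset\{|v^Tz|\le R\}$. If $\mathcal Z$ is a ball, we choose $v$ with $\Lambda_1v=v$.

We always take $\ell=R/n$, which is admissible for large even $n$. Define $\Psi(n)=(4R^2/(en))^{n/2}=2^n\eta$. Then $\Psi(n_\varepsilon)=\varepsilon$ and
$$(\log\Psi)'(n)=-\tfrac12\log n+O(1).\tag{12}$$

*Sufficiency for a ball.* Choose an even $n\in[n_\varepsilon+1,n_\varepsilon+3]$, and set $h=R/(n+1)$ and $M=\lceil4^nn^3\varepsilon^{-2}\rceil=\varepsilon^{-2-o(1)}$. If $\phi_M\le h$ on $\mathcal Z$, then
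$$D\ge M\sin^2\frac\pi{2(n+1)}\ge\frac M{(n+1)^2}.$$
For unit vectors $c$, Theorem 6(a) and (12) give
$$\sup_{\mathcal Z}\sigma_c\lesssim\max\{\Psi(n),\ 2^nn/\sqrt M\}\lesssim\varepsilon/\sqrt n.$$
Since $\log\log(1/\varepsilon)\sim\log n$, Lemma 12 yields $\mathbb E\sup_{\mathcal Z}\|\Delta\|=o(\varepsilon)$. Markov's inequality proves (4), so $R/h^*\le n+1\le n_\varepsilon+4$.

*Necessity for a ball.* Choose an even $n\in[n_\varepsilon-3,n_\varepsilon-1]$, any $h>\ell$ and any $M$. Project each point of a finite $(h-\ell)$-net of $\mathcal Z$ onto the nearest hyperplane of Theorem 6(b), and take $M$ copies of each projection. These inputs are within $\ell$ of $\mathcal Z$, so they lie in $\mathbb X\times\mathbb U$ for small $\varepsilon$. They satisfy $\phi_M\le h$ on $\mathcal Z$.

For $c=a_1/\|a_1\|$, Theorem 6(b) and (12) give
$$\sigma_c(Rv)\gtrsim n^{-1/4}\Psi(n)\gtrsim n^{1/4}\varepsilon.$$
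The probability in (4) is therefore $O(n^{-1/4})$, uniformly in $h$ and $M$. Hence, $R/h^*\ge n\ge n_\varepsilon-3$.

*Symmetric convex bodies.* For small $\varepsilon$, we have $\mathcal Z\subset B(0,\sqrt n)$. If $\phi_M\le R/(n+1)$ on $\mathcal Z$, Theorem 6(a) gives
$$\sup_{\mathcal Z}\sigma_c\le C^n\max\{\Psi(n),M^{-1/2}\}$$
for unit vectors $c$. The hyperplane construction gives $\sigma_c(0)\ge C^{-n}\Psi(n)$ for $c=a_1/\|a_1\|$.

By (12), even integers $n=n_\varepsilon(1\pm C'/\log n_\varepsilon)+O(1)$ satisfy
$$\Psi(n)=\varepsilon\exp\big(\mp(C'/2+o(1))n_\varepsilon\big).$$
For large $C'$, this absorbs the factors $C^{\pm n}$. The two preceding arguments then apply, with $M=\lceil nC^{2n}\varepsilon^{-2}\rceil=\varepsilon^{-2-o(1)}$ in the sufficiency part. ∎

**Proof of Theorem 9.** *Upper bound.* The selected subset has $O(n^dM)$ elements and satisfies $\phi_M\le\ell/2$ on $\mathcal Z'$. At every $\tilde z\in\mathcal Z$, Theorem 6(a) applies with radius $r_0$, $D\ge M/2$ and $\eta=\varepsilon^{2+o(1)}$. Thus, $\sigma_c\lesssim\varepsilon/\sqrt{C_0\log n_\varepsilon}$ on $\mathcal Z$ for unit vectors $c$.

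Lemma 12 gives $\mathbb E\sup_{\mathcal Z}\|\Delta\|\lesssim\varepsilon/\sqrt{C_0}$, and Markov's inequality proves (4) for large $C_0$. Data sets satisfying the hypothesis exist, for example $M$ copies of each net point.

*Lower bound.* Let $K=\lfloor n_\varepsilon/(2d)\rfloor$. On a cube containing $\mathbb X\times\mathbb U$, take the tensor grid $\{\zeta_j\}$ formed by the $K$ Chebyshev zeros in each coordinate. Let $P_j$ be its Lagrange polynomials, and let $\chi_j$ be the corresponding functions of Lemma 11.

By discrete orthogonality of the Chebyshev polynomials $T_l$, the squares of the univariate Lagrange polynomials on $[-1,1]$ sum to $K^{-1}(1+2\sum_{l=1}^{K-1}T_l^2)\le2$. Hence, $\sum_j\chi_j^2\le\sum_jP_j^2\le2^d$ on the cube.

Each $P_j$ has degree less than $dK$ and is bounded by $2^{d/2}$ on a fixed cube, so its coefficients are at most $C^K$ in modulus. After enlarging $C$,
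$$\|\chi_j\|^2\le C^K(dK)!\le\varepsilon^{-1-o(1)}.$$

The region $\mathcal Z$ contains $J\asymp K^d$ grid points. For any $N$ training inputs, at least half of these points satisfy $\sum_k\chi_j(z^{(k)})^2\le2^{d+1}N/J$. For two distinct such points, $\chi_j(\zeta_j)\gtrsim1$ and $\chi_j(\zeta_{j'})=0$. With $c=a_1/\|a_1\|$, Lemma 11 gives
$$\operatorname{Var}\big(c^T(\Delta(\zeta_j)-\Delta(\zeta_{j'}))\big)\gtrsim\big(\varepsilon^{-1-o(1)}+N/J\big)^{-1}.$$

If the inputs are $\varepsilon$-accurate, the median of $\sup_{\mathcal Z}|c^T\Delta|$ is at most $\varepsilon$, so its mean is $O(\varepsilon)$. Sudakov's bound then implies
$$\varepsilon^{-1-o(1)}+N/J\gtrsim\varepsilon^{-2}\log J.$$
The first term is negligible, and therefore $N\gtrsim\varepsilon^{-2}n_\varepsilon^d\log n_\varepsilon$. ∎
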